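# Verification of Nonblockingness in Live Bounded Petri Nets Without Maximal Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax basis reachability graph (minimax-BRG) uses maximal explanations because the classical BRG may miss a livelock. This paper asks which livelocks can be missed. We prove that in a bounded Petri net, under any basis partition, an ergodic component in which every implicit transition can fire contains exactly one terminal component of the BRG. Hence, if the implicit transitions are live, the BRG decides nonblockingness, reversibility and the existence of home states, although it can be exponentially smaller than the minimax-BRG. The nonblockingness test also admits non-live implicit transitions that are non-conflicting and preserve final markings. For possibly unbounded nets with a finite BRG, whose implicit transitions are live and have output places, we characterize when the test is exact for all final sets. Deciding whether a BRG is finite is shown to be EXPSPACE-complete.

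## I. Introduction

A plant is *nonblocking* if it can always go on to complete a task [1]. For a bounded Petri net, this means that every ergodic component of the reachability graph contains a final marking. The difficulty is to locate these components without building the graph.

The *basis reachability graph* (BRG) [2], [3] fires the *implicit* transitions only as far as needed to enable an *explicit* one. It represents all reachable markings, but Gu, Ma, Li and Giua observed that an entire livelock may avoid its nodes. They proposed three remedies. The expanded BRG [4] uses all explanations of an explicit transition. The minimax-BRG [5] uses the minimal and the maximal ones. The conflict-increase BRG (CI-BRG) [6] uses only minimal explanations, but makes explicit every transition that is in a structural conflict or increases the linear form defining the final markings. BRGs with restricted conflicts are also applied to liveness and deadlock-freeness in [7].

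These works exhibit a missed livelock and then enlarge the graph. To our knowledge, it has not been asked *which* livelocks the unmodified BRG can miss. We show that, in a bounded net, it can miss only those in which an implicit transition is dead.

In particular, live bounded nets need none of the three remedies. Liveness does not make the problem trivial: a live safe net may have several ergodic components [8], and reachability is PSPACE-complete for live, safe and reversible nets [9]. Our result is similar in spirit to two theorems on live bounded free-choice nets: firing every transition leads to a home state [10], and blocking a non-conflicting transition leads to a unique marking [11]. Here no restriction is placed on conflicts or arc weights.

The contributions are the following.

- In a bounded net with live implicit transitions, the ergodic components correspond one-to-one to the terminal components of the BRG (Theorem 1, Corollary 1).
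- The BRG decides nonblockingness of a bounded plant if each implicit transition is either live or satisfies the conditions of [6] (Theorem 2). This strictly extends the main theorem of [6].
- Finiteness of the BRG is EXPSPACE-complete (Theorem 3). If the BRG is finite and the implicit transitions are live and have output places, its arc labels determine whether the test is exact for all final sets (Theorem 4).

Finiteness of the BRG of an unbounded net was first studied in [3], and we claim no priority for that question or for its decidability. Our addition is a criterion on ordinary firing sequences that gives the exact complexity.

Section II fixes the notation and Section III states the question. Section IV proves the correspondence, and Section V applies it. Sections VI–VIII contain a case study, discussions and conclusions.

## II. Preliminaries

### A. Petri nets

Let $N=(P,T,Pre,Post)$ be a Petri net with incidence matrix $C=Post-Pre$. The notations ${}^\bullet t$, $t^\bullet$, $p^\bullet$, $M[\sigma\rangle M'$ and $R(N,M)$ are standard [12]. Vectors indexed by a subset of $T$ are padded with zeros when needed, and $\mathbf e_t$ is the unit vector of $t$.

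A transition is *live* if it can become enabled from every reachable marking. A *cycle* is a firing sequence $M[\gamma\rangle M$. A *home space* is a set of markings that can be reached from every reachable marking. A marking $M$ is a *home state* if $\{M\}$ is a home space, and the net is *reversible* if $M_0$ is a home state.

A *terminal component* of a digraph is a strongly connected component that no arc leaves. The terminal components of the reachability graph of a bounded net are its *ergodic components*. Those that are not a dead marking are called *livelocks*, whether or not they contain final markings. A transition *occurs in* an ergodic component if it is enabled at one of its markings.

A *plant* is a triple $G=(N,M_0,\mathcal M_F)$, where $\mathcal M_F$ is a set of final markings. A marking is *nonblocking* if it can reach $\mathcal M_F$, and $G$ is nonblocking if $\mathcal M_F$ is a home space.

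### B. Basis Reachability Graph

A *basis partition* $T=T_E\cup T_I$ splits $T$ into explicit and implicit transitions so that the $T_I$-induced sub-net, with incidence matrix $C_I$, is acyclic. We assume that no implicit transition is isolated, since such a transition can be deleted. By acyclicity, an integer vector $\mathbf y\ge\mathbf 0$ is the firing vector of an implicit sequence enabled at $M$ if and only if $M+C_I\mathbf y\ge\mathbf 0$ [12]. The markings so reached form the *implicit reach* $R_I(M)$. We write $\varphi_I(\sigma)$ for the implicit part of the firing vector of $\sigma$.

For $u,v\in T_I$, write $u\prec v$ if $u^\bullet\cap{}^\bullet v\neq\emptyset$. This relation has no cycles. We may therefore prove a statement for $u$ assuming it for all $v$ with $u\prec v$, which we call *downstream induction*. For every real vector $\mathbf z\ge\mathbf 0$ and every $p\in u^\bullet$,

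$$\mathbf z(u)\le (C_I\mathbf z)(p)+\sum_{v:\,u\prec v}Pre(p,v)\,\mathbf z(v).\tag{1}$$

**Definition 1.** An *explanation* of $t\in T_E$ at $M$ is a vector $\mathbf y\in\mathbb N^{T_I}$ with $M+C_I\mathbf y\ge Pre(\cdot,t)$. It defines a *step*
$$M\xrightarrow{(t,\mathbf y)}M+C_I\mathbf y+C(\cdot,t).$$
The step *uses* $u\in T_I$ if $\mathbf y(u)>0$. It is *minimal* (*maximal*) if $\mathbf y$ is componentwise minimal (maximal) among the explanations of $t$ at $M$. A *minimal path* is a sequence of consecutive minimal steps. □

**Definition 2.** The graph $\mathcal B(M)$ consists of the markings and steps of the minimal paths from $M$. The BRG is $\mathcal B=\mathcal B(M_0)$, and its nodes form the set $\mathcal M_B$ of *basis markings*. It is *unobstructed* if every node has a path to a node $L$ with $R_I(L)\cap\mathcal M_F\ne\emptyset$. □

The minimax-BRG [5] is obtained by allowing maximal steps as well. The next proposition is the postponement argument of [2], [3], in the form that we need.

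**Proposition 1.** Let $W_0,L_0$ be markings with $W_0=L_0+C_I\mathbf z_0$, where $\mathbf z_0\in\mathbb N^{T_I}$. Given steps $W_{j-1}\xrightarrow{(t_j,\mathbf x_j)}W_j$ for $j=1,\dots,k$, there are minimal steps $L_{j-1}\xrightarrow{(t_j,\mathbf y_j)}L_j$ such that
$$\mathbf z_j:=\mathbf z_{j-1}+\mathbf x_j-\mathbf y_j\ge\mathbf 0,\qquad W_j=L_j+C_I\mathbf z_j.$$

*Proof:* Inductively, $\mathbf z_{j-1}+\mathbf x_j$ is an explanation of $t_j$ at $L_{j-1}$. Let $\mathbf y_j$ be a minimal explanation below it. ∎

We call $\mathbf z_j$ the *surplus*. Taking $\mathbf z_0=\mathbf 0$ shows that if $L[\sigma\rangle M$, then there is a minimal path from $L$ to some $L'$, with explanations summing to $\mathbf s$, such that

$$M=L'+C_I\mathbf z,\qquad \mathbf z=\varphi_I(\sigma)-\mathbf s\ge\mathbf 0.\tag{2}$$

Consequently,

$$R(N,L)=\bigcup_{L'\in\mathcal B(L)}R_I(L').\tag{3}$$

By (3), $\mathcal B$ is unobstructed if and only if all basis markings are nonblocking.

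## III. BRG and Missed Livelocks

**Example 1** ([5, Example 1], with $\alpha=1$). Let $t_1$ move a token from $p_1$ to $p_2$, let $t_2$ move it back, and let $t_3$ remove one token from each of $p_2$ and $p_3$. Take $M_0=[2\ 0\ 1]^{\rm T}$ and $T_E=\{t_2\}$. The only basis marking is $M_0$, so the BRG misses the livelock $\{[1\ 0\ 0]^{\rm T},[0\ 1\ 0]^{\rm T}\}$. □

Here the implicit transition $t_3$ fires when it is not needed and never fires again. One might expect a second kind of missed livelock, in which all implicit transitions keep firing but always remain ahead of the demand. We show that this is impossible in a bounded net.

## IV. Ergodic Components and Terminal Components of BRGs

### A. Merging of Minimal Paths

The idea is to apply Proposition 1 to a path that is *already minimal*. The surplus then disappears, one transition at a time, starting downstream. The results of this subsection do not require boundedness.

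**Lemma 1.** In Proposition 1, suppose that the step $W_{j-1}\xrightarrow{(t_j,\mathbf x_j)}W_j$ is minimal and uses $u$. If $\mathbf z_j(v)=0$ for all $v$ with $u\prec v$, then $\mathbf z_j(u)=0$.

*Proof:* Suppose that $\mathbf z_j(u)\ge1$, and consider
$$H=W_{j-1}+C_I(\mathbf x_j-\mathbf e_u)=L_{j-1}+C_I\mathbf y_j+C_I(\mathbf z_j-\mathbf e_u).$$
If $p\notin u^\bullet$, then $C(p,u)\le0$, and the first expression gives
$$H(p)\ge(W_{j-1}+C_I\mathbf x_j)(p)\ge Pre(p,t_j).$$
If $p\in u^\bullet$, no transition in the support of the nonnegative vector $\mathbf z_j-\mathbf e_u$ consumes from $p$. The second expression then gives
$$H(p)\ge(L_{j-1}+C_I\mathbf y_j)(p)\ge Pre(p,t_j).$$
Thus $\mathbf x_j-\mathbf e_u$ is an explanation of $t_j$ at $W_{j-1}$, which contradicts minimality. ∎

To apply Lemma 1, we need minimal paths that use a prescribed transition.

**Lemma 2.** Let $M[\alpha\rangle M'[\gamma\rangle M'$, where every implicit transition in $\alpha\gamma$ has an output place. Then each implicit transition $u$ in $\gamma$ is used on some minimal path from $M$.

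*Proof:* Apply (2) to $\alpha\gamma^k$. We obtain a minimal path from $M$ to some $L_k$, with explanations summing to $\mathbf s_k$, such that
$$M'=L_k+C_I\mathbf z_k,\qquad \mathbf z_k=\varphi_I(\alpha\gamma^k)-\mathbf s_k\ge\mathbf 0.$$
Every transition in the support of $\mathbf z_k$ has an output place, and $C_I\mathbf z_k\le M'$. By (1) and downstream induction, $\mathbf z_k$ is bounded independently of $k$. Hence $\mathbf s_k(u)\ge k-\mathbf z_k(u)>0$ for large $k$. ∎

**Proposition 2.** Let $M\in R(N,L)$, and let $U\subseteq T_I$ satisfy the following conditions:

1. Every implicit transition enabled at a marking of $R(N,M)$ belongs to $U$.
2. If $u\in U$, then $u^\bullet\neq\emptyset$, and every $v$ with $u\prec v$ belongs to $U$.
3. For each $u\in U$, a cycle containing $u$ is reachable from every marking of $R(N,M)$.

Then there are nodes $M^*\in\mathcal B(M)$ and $L^*\in\mathcal B(L)$ with $M^*=L^*+C_I\mathbf z^*$, where $\mathbf z^*\in\mathbb N^{T_I}$ vanishes on $U$. In particular, if $U=T_I$, then $\mathcal B(M)$ and $\mathcal B(L)$ have a common node.

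*Proof:* List $U$ as $u_1,\dots,u_r$ so that $u_i\prec u_l$ implies $l<i$. By Lemma 2, every marking of $R(N,M)$ starts a minimal path that uses any prescribed $u_i$. Concatenating such paths gives a minimal path from $W_0=M$, with steps $(t_j,\mathbf x_j)$, and indices $j_1<\dots<j_r$ such that step $j_i$ uses $u_i$.

By (3), $M=L_0+C_I\mathbf z_0$ for some $L_0\in\mathcal B(L)$ and $\mathbf z_0\in\mathbb N^{T_I}$. Apply Proposition 1. We prove by induction on $i$ that
$$\mathbf z_j(u_i)=0\quad\text{for all }j\ge j_i.$$
Let $j\ge j_i$. By condition 2 and the induction hypothesis, $\mathbf z_j(v)=0$ whenever $u_i\prec v$. If step $j$ uses $u_i$, as step $j_i$ does, Lemma 1 gives $\mathbf z_j(u_i)=0$. If it does not, then $0\le\mathbf z_j(u_i)\le\mathbf z_{j-1}(u_i)$, so the entry remains zero.

The last markings of the two paths are the required $M^*$ and $L^*$. ∎

### B. The Correspondence

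**Lemma 3.** Let an implicit transition $u$ occur in an ergodic component $E$ of a bounded net. Then $u^\bullet\ne\emptyset$, and for each $p\in u^\bullet$ some transition of $p^\bullet$ occurs in $E$.

*Proof:* There is a cycle $\gamma$ in $E$ that contains $u$. The tokens that $u$ puts into $p$ must be removed during $\gamma$, which proves the second claim. If $u^\bullet=\emptyset$, then ${}^\bullet u\ne\emptyset$. Deleting $u$ from $\gamma$ leaves a firable sequence with a nonnegative, nonzero effect, which contradicts boundedness. ∎

**Theorem 1.** Consider a bounded marked net with any basis partition. Let $E$ be an ergodic component in which every implicit transition occurs. Then $E$ contains exactly one terminal component $K_E$ of $\mathcal B$, and
$$E=\bigcup_{L\in K_E}R_I(L).$$
Moreover, $K_E$ is contained in $\mathcal B(L)$ for every marking $L$ from which $E$ is reachable.

*Proof:* Pick $M_1\in E$. The nodes of $\mathcal B(M_1)$ lie in the finite set $E$, so this graph has a terminal component $K$. Fix $M\in K$. Then $\mathcal B(M)=K$ and $R(N,M)=E$.

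Let $L$ be a marking from which $E$ is reachable, so that $M\in R(N,L)$. The set $U=T_I$ satisfies the conditions of Proposition 2, by Lemma 3 and the strong connectivity of $E$. Hence $\mathcal B(L)$ meets $K$. Since $K$ is strongly connected by minimal steps, $\mathcal B(L)$ contains $K$.

Taking $L=M_0$ shows that $K$ is a terminal component of $\mathcal B$. If $K'\subseteq E$ is a terminal component of $\mathcal B$, taking $L\in K'$ gives $K\subseteq\mathcal B(L)=K'$, so $K'=K$. The formula for $E$ is (3) applied to $M$. ∎

Thus $K_E$ depends only on $E$ and the partition, and not on the initial marking.

**Corollary 1.** Consider a bounded marked net whose implicit transitions are live. Then $E\mapsto K_E$ is a bijection from the ergodic components onto the terminal components of $\mathcal B$. In particular:

- A home state exists if and only if $\mathcal B$ has a single terminal component.
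- The net is reversible if and only if, in addition, $M_0\in R_I(L)$ for some node $L$ of that component.
- An explicit transition is live if and only if it labels an arc in every terminal component.

*Proof:* A transition is live exactly when it occurs in every ergodic component, so Theorem 1 applies to each $E$. The map is injective because $K_E\subseteq E$. A node $L$ of a terminal component $K$ reaches some $E$, and then $K_E\subseteq\mathcal B(L)=K$. Hence the map is onto.

Home states exist exactly when the ergodic component is unique, and they are then its markings. The three statements now follow from the formula for $E$. ∎

**Example 2.** Let the implicit transition $u$ move a token from $p$ to $q$. Let the explicit transition $t$ take two tokens from $q$ and put one into each place. With $M_0=[2\ 0]^{\rm T}$ the net is live, and its BRG has the nodes $M_0$ and $[1\ 1]^{\rm T}$. Only the latter is terminal. The home states are therefore $[1\ 1]^{\rm T}$ and $[0\ 2]^{\rm T}$, and the net is not reversible. □

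## V. Verifying Nonblockingness Using BRGs

### A. Bounded Plants

**Definition 3.** An implicit transition $v$ is *harmless* if $p^\bullet=\{v\}$ for all $p\in{}^\bullet v$, and firing $v$ at a final marking always yields a final marking. □

For $\mathcal M_F=\{M\mid\mathbf w^{\rm T}M\le k\}$, a CI-BRG [6] requires every implicit transition $v$ to satisfy the first condition and $\mathbf w^{\rm T}C(\cdot,v)\le0$. All its implicit transitions are thus harmless.

**Theorem 2.** Let $G$ be a bounded plant with a basis partition.

(a) If every implicit transition is live or harmless, then $G$ is nonblocking if and only if $\mathcal B$ is unobstructed.

(b) If every implicit transition occurs in every livelock or is harmless, then $G$ is nonblocking if and only if $\mathcal B$ is unobstructed and all reachable dead markings are final.

*Proof:* (only if) All basis markings and all reachable dead markings are nonblocking, and a nonblocking dead marking is final.

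(if) We first show that firing a harmless transition $v$ preserves nonblockingness. Let $L[v\rangle L'$ and $L[\sigma\rangle M_f$, with $M_f$ final. No other transition consumes from ${}^\bullet v$. If $\sigma=\sigma_1v\sigma_2$ with $v$ not in $\sigma_1$, then $L'[\sigma_1\sigma_2\rangle M_f$. If $v$ is not in $\sigma$, then $v$ is enabled at $M_f$, and $\sigma$ leads from $L'$ to the final marking $M_f+C(\cdot,v)$.

It suffices to prove that each ergodic component $E$ contains a final marking. In case (b), this is assumed when $E$ is a dead marking. In all remaining cases, let $U$ be the set of implicit transitions occurring in $E$. By hypothesis, every transition in $T_I\setminus U$ is harmless.

Fix $M\in E$. Conditions 1 and 3 of Proposition 2 hold. For condition 2, let $u\in U$, so that $u^\bullet\neq\emptyset$ by Lemma 3. Suppose that $p\in u^\bullet\cap{}^\bullet v$ with $v\in T_I\setminus U$. Then $p^\bullet=\{v\}$, and Lemma 3 shows that $v$ occurs in $E$, a contradiction.

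Proposition 2, with $L=M_0$, now gives a marking $M^*\in E$ that is reached from a basis marking $L^*$ by harmless transitions only. Since $\mathcal B$ is unobstructed, $L^*$ is nonblocking, and hence so is $M^*$. Therefore $E$ contains a final marking. ∎

**Remark 1.** For a linear final set, $\mathcal B$ is unobstructed exactly when each terminal component has a node $L$ for which
$$L+C_I\mathbf y\ge\mathbf 0,\qquad \mathbf w^{\rm T}(L+C_I\mathbf y)\le k,\qquad \mathbf y\in\mathbb N^{T_I}$$
is feasible. By (3), the dead markings in case (b) can also be sought in the implicit reaches of the basis markings. □

### B. Finiteness of the BRG

An unbounded net may have a finite BRG when some implicit transitions are sources [3]. We first isolate the part of the net that these sources supply.

**Definition 4.** The *free* transitions and places form the smallest sets with the following property: if all input places of an implicit transition are free, then this transition and its output places are free. The *skeleton* $\bar N$ is obtained by deleting all free places and transitions. It inherits the basis partition, and $\bar M$ denotes the restriction of $M$ to its places. □

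We use three facts.

**(S1)** There is an integer vector $\mathbf h\ge\mathbf 0$, supported on the free transitions, such that $C\mathbf h$ is at least 1 on free places and 0 elsewhere. Indeed, free transitions touch only free places. By downstream induction, choose $\mathbf h(u)>\sum_vPre(p,v)\mathbf h(v)$ for each free $u$ and all $p\in u^\bullet$.

**(S2)** Firing sequences of $N$ project to firing sequences of $\bar N$. Conversely, a sequence enabled at $\bar M$ can be fired from $M$ after a large multiple of $\mathbf h$, leaving arbitrarily many tokens in all free places.

**(S3)** Every implicit transition of $\bar N$ has an input place in $\bar N$. By acyclicity, only finitely many implicit vectors can be fired from a marking of $\bar N$. Hence, by (3) and (S2), the skeleton is bounded whenever $\mathcal M_B$ is finite.

**Theorem 3.** The set $\mathcal M_B$ is infinite if and only if there exist $M\in R(N,M_0)$ and $M[\sigma\rangle M'$ such that

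- $M'\ge M$ and $M'\neq M$;
- every free transition in $\sigma$ has an output place $p$ with $M'(p)=M(p)$.

Deciding whether $\mathcal M_B$ is finite is EXPSPACE-complete.

*Proof:* Call such a sequence a *witness*.

(if) Let $M_0[\alpha\rangle M$ and suppose that $\mathcal M_B$ is finite. By (2), for every $k$,
$$M+k(M'-M)=L_k+C_I\mathbf z_k,\qquad L_k\in\mathcal M_B,\quad \mathbf 0\le\mathbf z_k\le\varphi_I(\alpha\sigma^k).$$
The non-free entries of $\mathbf z_k$ are bounded by (S3). The entries of transitions not in $\sigma$ are bounded by $\varphi_I(\alpha)$. Each free transition in $\sigma$ has an output place $p$ with $(C_I\mathbf z_k)(p)\le M(p)$. By (1) and downstream induction, $\mathbf z_k$ is bounded independently of $k$. This contradicts $M'\ne M$.

(only if) Suppose that there is no witness. We first prove a claim.

*Claim.* Let $\tau$ be a firing sequence of $\bar N$ from a reachable marking, with firing vector $\mathbf x$. Let $\mathbf z\ge\mathbf 0$ be a rational vector on the free transitions with $C(\mathbf x+\mathbf z)\ge\mathbf 0$. Then $C(\mathbf x+\mathbf y)=\mathbf 0$ for some rational $\mathbf y$ with $\mathbf 0\le\mathbf y\le\mathbf z$.

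Choose a rational $\mathbf y$ that minimizes the sum of its entries subject to $\mathbf 0\le\mathbf y\le\mathbf z$ and $\mathbf g:=C(\mathbf x+\mathbf y)\ge\mathbf 0$. Each $u$ with $\mathbf y(u)>0$ has an output place where $\mathbf g$ vanishes, since otherwise $\mathbf y(u)$ could be decreased. Take an integer $k\ge1$ with $k\mathbf y$ integral. The effect of $\tau$ on $\bar N$ is nonnegative, so $\tau^k$ is firable in $\bar N$. By (S2), some reachable marking of $N$ enables $\tau^k$ followed by the transitions counted in $k\mathbf y$. This sequence has effect $k\mathbf g$ and is not a witness. Thus $\mathbf g=\mathbf 0$, which proves the claim.

The skeleton is bounded. Otherwise, some such $\tau$ has a nonnegative, nonzero effect on $\bar N$ [13], and the claim fails when $\mathbf z$ is a large multiple of $\mathbf h$. Hence the simple paths from $\bar M_0$ in the reachability graph of $\bar N$ have finitely many firing vectors $\mathbf r$. Fix an integer $\kappa\ge0$ that is at least every entry of every $M_0+C\mathbf r$.

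Take any minimal path from $M_0$ and fire it one transition at a time. Follow its projection in the reachability graph of $\bar N$, erasing each cycle as soon as it closes. Let $W$ be the current marking and $\mathbf r$ the firing vector of the remaining simple path. We maintain a rational vector $\mathbf z\ge\mathbf 0$ on the free transitions such that

$$C\mathbf z=W-M_0-C\mathbf r+\kappa C\mathbf h.\tag{4}$$

The right-hand side is always zero on non-free places. It is nonnegative on free places by the choice of $\kappa$. Start with $\mathbf z=\kappa\mathbf h$ and update as follows.

- If a free transition $u$ fires, add $\mathbf e_u$ to $\mathbf z$.
- If another transition fires and closes no cycle, leave $\mathbf z$ unchanged.
- If it closes a cycle with firing vector $\mathbf x$, the right-hand side of (4) becomes $C(\mathbf x+\mathbf z)$, which is therefore nonnegative. Subtract from $\mathbf z$ the vector $\mathbf y$ given by the claim.

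Each update preserves (4), and $\mathbf z(u)$ increases only when $u$ fires.

Now consider a minimal step $(t,\mathbf y)$ that uses a free transition $u$. Since $\mathbf y-\mathbf e_u$ is not an explanation, some $p\in u^\bullet$ satisfies
$$W(p)<Post(p,u)+Post(p,t)$$
at the end of the step. By (4), $(C\mathbf z)(p)$ is then at most a constant independent of the path. A step that does not use $u$ does not increase $\mathbf z(u)$. By (1) and downstream induction, $\mathbf z$ is uniformly bounded at the ends of steps. By (4), the basis markings are bounded.

(complexity) For each free $u$, add a place $c_u$ that counts its firings. A witness is then a run $M_0[\alpha\rangle M[\sigma\rangle M'$ with $M'\ge M$, a strict increase in some original place, and, for each free $u$, equality in some place of $u^\bullet\cup\{c_u\}$. These conditions are a positive Boolean combination of comparisons between $M$ and $M'$ that implies $M'\ge M$. They thus form an *increasing path formula* of Yen's logic, and satisfiability of such formulas is in EXPSPACE [14]. For $T_I=\emptyset$, the problem is boundedness, which is EXPSPACE-hard [15]. ∎

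**Remark 2.** Theorem 3 also decides finiteness of the set of minimax basis markings. If some implicit transition is a source, every explanation can be enlarged, so there are no maximal steps. Otherwise $\bar N=N$, and both sets are finite exactly when the net is bounded. □

### C. Plants With a Finite BRG

**Theorem 4.** Consider a marked net, possibly unbounded, with a finite BRG. Suppose that every implicit transition is live and has an output place. The following statements are equivalent:

(a) Every terminal component of $\mathcal B$ uses every implicit transition.

(b) $\mathcal M_B$ is a home space.

(c) For every final set $\mathcal M_F$, the plant is nonblocking if and only if $\mathcal B$ is unobstructed.

*Proof:* (b)⇔(c). Under (b), the plant is nonblocking exactly when all basis markings are nonblocking, which gives (c). Conversely, apply (c) to $\mathcal M_F=\mathcal M_B$.

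(b)⇒(a). Let $L$ be a node of a terminal component $K$, and let $u\in T_I$. Starting from $L$, alternately fire a sequence containing $u$ and a sequence leading to $\mathcal M_B$. Some basis marking repeats, so a cycle containing $u$ is reachable from $L$. By Lemma 2, a minimal path from $L$ uses $u$. This path stays in $K$.

(a)⇒(b). Let $M$ be reachable. By (S2) and (S3), the skeleton is bounded, and its implicit transitions are live and not isolated. Let $E$ be an ergodic component of the skeleton that is reachable from $\bar M$. By Theorem 1, a minimal path of $\bar N$ leads from $\bar M_0$ into $E$.

This path lifts to a minimal path of $N$. Indeed, let $\mathbf y$ be a minimal explanation of $t$ at $\bar L$. For large $k$, the vector $\mathbf y+k\mathbf h$ is an explanation of $t$ at $L$. Every minimal explanation below it has non-free part $\mathbf y$.

Hence some basis marking projects into $E$, and so does every node accessible from it. Choose such a node $L$ in a terminal component. By (a), there is a cycle $L[\gamma\rangle L$ containing all implicit transitions. By (S2), $M$ can reach a marking $M'\ge L$, and then $M'[\gamma\rangle M'$.

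Since $M$ was arbitrary, $U=T_I$ satisfies the conditions of Proposition 2 at every reachable marking. Thus $\mathcal B(M)$ meets $\mathcal B(M_0)$, and $M$ can reach a basis marking. ∎

**Example 3.** Let the implicit sources $u_1$ and $u_2$ feed $p$ and $q$, respectively. Let the explicit transition $t$ take a token from each place, with $M_0=\mathbf 0$. The BRG has one node and satisfies (a), so the test is exact.

Now let $u_1$ feed both places. The net is still live and the BRG still has one node, but $u_2$ is not used. Once $u_2$ fires, $M(q)>M(p)$ holds forever, so the test fails for $\mathcal M_F=\{M_0\}$. If, in addition, $t$ takes a token from $q$ only, then $u_1t$ is a witness and the BRG is infinite. □

## VI. Case Study

Consider $r$ machines sharing a pool of $s$ operators, where $1\le s\le r$. The implicit transition $u_i$ takes an operator and moves machine $i$ from its idle place $p_i$ to its busy place $q_i$. The explicit transition $t_i$ does the reverse. Initially all machines are idle, and the final set is given by $\sum_iM(q_i)\le0$. The net is live, and its reachable markings correspond to the sets of at most $s$ busy machines.

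The only minimal explanation of $t_i$ at $M_0$ is $\mathbf e_{u_i}$, so the BRG has one node. By Theorem 2, it suffices for every final set.

A maximal explanation at $M_0$ starts any $s$ machines that include $i$, and subsequent minimal steps release them one by one. Every step ends with a release. Hence the nodes of the minimax-BRG are exactly the sets of at most $s-1$ busy machines. A CI-BRG must make every $u_i$ explicit, so it contains every reachable marking. Table I evaluates these counts.

**Table I.** Numbers of nodes.

| $(r,s)$ | Reachability graph and CI-BRG | Minimax-BRG | BRG |
|---|---|---|---|
| general | $\sum_{j\le s}\binom rj$ | $\sum_{j<s}\binom rj$ | 1 |
| $(10,5)$ | 638 | 386 | 1 |
| $(20,10)$ | 616,666 | 431,910 | 1 |
| $(r,r)$ | $2^r$ | $2^r-1$ | 1 |

## VII. Discussions

Liveness of the implicit transitions is a hypothesis, and the arc labels of the BRG do not certify it. For instance, let two processes acquire two resources in opposite orders, with implicit acquisitions and one explicit release each. The BRG has one node and uses all implicit transitions, yet the net can deadlock.

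The hypothesis is often available by other means. Liveness can be decided in polynomial time for bounded free-choice nets [16], and it is guaranteed by liveness-enforcing supervisors such as those of [17]. For Theorem 2(b), a transition $u$ occurs in every livelock whenever the linear system
$$C\mathbf x=\mathbf 0,\qquad\mathbf x\ge\mathbf 0,\qquad\mathbf x(u)=0,\qquad\mathbf 1^{\rm T}\mathbf x=1$$
is infeasible, because every livelock contains a nonempty cycle. Thus Theorem 2(b) applies to every basis partition of a bounded net whose nonzero T-semiflows all have full support. Any transition for which no hypothesis is known can be made explicit.

Neither condition in Definition 3 can be dropped. Let $p$ hold one token, which an implicit transition $u$ moves to $q$ and an explicit transition $t$ moves to $q'$. For the final set $M(q')\ge1$, the transition $u$ violates only the first condition. If $t$ is deleted and the final set is $M(p)\ge1$, it violates only the second. Both plants are blocking and have unobstructed BRGs. Adding a separate marked place with an explicit self-loop makes both deadlock-free.

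## VIII. Conclusions and Future Work

In a bounded net, a livelock can avoid the basis markings only if some implicit transition is dead in it. When the implicit transitions are live, the classical BRG already represents each ergodic component exactly once, so maximal explanations are unnecessary for verifying nonblockingness. With a finite BRG and live implicit transitions that have output places, the same test extends to unbounded nets under a condition on the arc labels. It remains to be studied whether the components $K_E$ can be used to synthesize compact nonblocking supervisors.

## References

[1] P. J. Ramadge and W. M. Wonham. Supervisory control of a class of discrete event processes. *SIAM J. Control Optim.*, 25(1):206–230, 1987.

[2] M. P. Cabasino, A. Giua, and C. Seatzu. Fault detection for discrete event systems using Petri nets with unobservable transitions. *Automatica*, 46(9):1531–1539, 2010.

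[3] Z. Ma, Y. Tong, Z. Li, and A. Giua. Basis marking representation of Petri net reachability spaces and its application to the reachability problem. *IEEE Trans. Autom. Control*, 62(3):1078–1093, 2017.

[4] C. Gu, Z. Ma, Z. Li, and A. Giua. Verification of nonblockingness in bounded Petri nets with a semi-structural approach. In *Proc. 58th IEEE CDC*, pages 6718–6723, 2019.

[5] C. Gu, Z. Ma, Z. Li, and A. Giua. Verification of nonblockingness in bounded Petri nets with minimax basis reachability graphs. arXiv:2003.14204, 2020.

[6] C. Gu, Z. Ma, Z. Li, and A. Giua. Non-blockingness verification of bounded Petri nets using basis reachability graphs. *IEEE Control Syst. Lett.*, 2021. Extended version: arXiv:2103.02475.

[7] C. Gu, Z. Ma, and Z. Li. Liveness and deadlock-freeness verification and enforcement in bounded Petri nets using basis reachability graphs. *Automatica*, 164, 2024.

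[8] E. Best and K. Voss. Free choice systems have home states. *Acta Informatica*, 21:89–100, 1984.

[9] C. T. Schwanen, W. Pakusa, and W. M. P. van der Aalst. Computational complexity of alignments. arXiv:2603.05331, 2026.

[10] E. Best, J. Desel, and J. Esparza. Traps characterize home states in free choice systems. *Theor. Comput. Sci.*, 101:161–176, 1992.

[11] B. Gaujal, S. Haar, and J. Mairesse. Blocking a transition in a free choice net and what it tells about its throughput. *J. Comput. Syst. Sci.*, 66(3):515–548, 2003.

[12] T. Murata. Petri nets: Properties, analysis and applications. *Proc. IEEE*, 77(4):541–580, 1989.

[13] R. M. Karp and R. E. Miller. Parallel program schemata. *J. Comput. Syst. Sci.*, 3(2):147–195, 1969.

[14] M. F. Atig and P. Habermehl. On Yen's path logic for Petri nets. *Int. J. Found. Comput. Sci.*, 22(4):783–799, 2011.

[15] R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

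[16] J. Desel and J. Esparza. *Free Choice Petri Nets*. Cambridge University Press, 1995.

[17] J. Ezpeleta, J. M. Colom, and J. Martínez. A Petri net based deadlock prevention policy for flexible manufacturing systems. *IEEE Trans. Robot. Autom.*, 11(2):173–184, 1995.
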